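# An Asymptotically Exact Region-of-Attraction Guarantee for DC Microgrids with Individually Small Loads

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liu, Zhang, Conejo, and Qiu showed how to choose the voltage setpoints of a DC microgrid with constant power loads so that a prescribed operating box lies in the region of attraction. Their condition is only sufficient, and we show that, for fixed box widths, the voltage it demands grows at least like the square root of the number of loads. This paper gives a convex condition on the load voltages that is sufficient for every RLC topology, and proves a converse. The converse assumes comparable line time constants, bus time constants not much shorter than these, voltages in a band of ratio below two, and a box of moderate size. Under these assumptions, every truly stable setpoint vector is certified after multiplication by $1+\delta$, where $\delta=O(\eta+d^{15}\epsilon^{1/10})$, provided this bound is at most one. Here $\eta$ is a chosen tolerance, $\epsilon$ is the largest per-unit ratio of a load to its bus capacitance, and $d$ is a growth exponent of the network. For comparable capacitances, $d$ is bounded on feeders and grids and is at most logarithmic in the size of any graph. Neither the total load nor the line inductance has to be small. For arbitrary $\epsilon$, the factor is at most $\exp(O(d^4))$.

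## I. Introduction

A tightly regulated converter draws more current when its input voltage falls. A DC microgrid that feeds such constant power loads (CPLs) can therefore collapse after a large disturbance, even when its operating point is locally stable. An operator needs setpoints whose region of attraction (ROA) covers the whole operating range.

Local stability can be imposed in an optimal power flow (OPF) problem [2] or checked by decentralized criteria [3]. For large disturbances, the main tools are quadratic Lyapunov functions [4] and Brayton–Moser potentials [5], [6]. In particular, [5] gives capacitor sizes that protect an unknown topology against a single switching event, along with a necessary size derived from a two-bus network. Recent works obtain scalable guarantees by designing new converter controllers [7], [8].

The closest work is that of Liu, Zhang, Conejo, and Qiu [1]. They cover the operating range by an invariant ellipsoid and derive a lower bound on the steady-state load voltages. Their Theorem 1 states that every feasible point of the OPF with this bound has the operating range in its ROA.

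Two limitations remain. First, one ellipsoid must absorb the disturbances at all buses at once. The authors of [1] anticipated a loss in large networks, and Proposition 1 below shows that the loss is unbounded. Second, to our knowledge, no earlier setpoint design for this model has a proven bound on its distance from the designs that are truly stable on the given network.

This paper addresses both. We bound the voltage dip at each load by a time-dependent envelope. We then construct such an envelope from the true trajectories of a stable design, which yields a converse.

Several ingredients are borrowed. Entrywise impulse-response bounds, and the convex conditions they produce, were used for AC grids by Lee et al. [9]; our sufficient condition is a time-dependent version of that idea. Monotonicity of the steady-state CPL equations is used in [10]. The approximation of damped waves by diffusion is known as the diffusion phenomenon [11]. Our maximum-norm version uses the test function of $L^p$-dissipativity theory [12], and volume growth to pass between norms, in the spirit of [13]. Averaging a solution and applying Jensen's inequality goes back to Kaplan [14].

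The contributions are as follows:

- We give a convex condition that guarantees the prescribed ROA on any topology. For polynomially bounded data, it is checked in polynomially many arithmetic operations.
- Under Assumptions 1 and 2 below, we prove that the condition becomes necessary, up to a factor tending to one, as $\eta+d^{15}\epsilon^{1/10}\to0$. The comparison is with the true ROA for the given constant loads. This is the main result.
- Under the same assumptions and for any $\epsilon$, the factor depends on the network size only through $d$. The method of [1] loses at least order $\sqrt{n_\ell}$ with $n_\ell$ loads.

Section II gives the model and Section III states the problem. Section IV contains the main results, Section V two analytical case studies, and Section VI the conclusion.

## II. Preliminary

### A. Notation

Inequalities, absolute values, and the division $\oslash$ act entrywise. A scalar in a vector inequality stands for a constant vector, and $[a]$ is the diagonal matrix of $a$. The maximum norm and its induced matrix norm are written $\|\cdot\|$. A subscript $\ell$ selects the rows of the load-bus voltages. Vectors indexed by load buses are padded with zeros when needed. Functions of time vanish for $t<0$, and $*$ is convolution.

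The letter $K$ denotes positive constants that depend only on the number $\kappa$ of Section III and may change from line to line. Numbered constants $K_i$ also depend only on $\kappa$, but stay fixed.

### B. DC Microgrid Model

The network is connected. It has $n_b\ge2$ buses, $n_t$ lines, and bus-by-line incidence matrix $E$. Put $n=n_b+n_t$.

Line $e$ has resistance $R_e>0$, inductance $L_e>0$, and time constant $\tau_e=L_e/R_e$. Bus $k$ has capacitance $C_k>0$. At least one bus has a source with setpoint $u_k>0$ behind a resistance $R_{sk}$. Let $G_k\ge0$ be the conductance to ground, including $1/R_{sk}$ at a source. Let $b_k(u)=u_k/R_{sk}$ at sources and $b_k(u)=0$ elsewhere. Each of the $n_\ell\ge1$ load buses draws a constant power $P_k>0$. The matrices $R$, $C$, $G$ are diagonal.

*1) Dynamical model.* We record each line current by its resistive drop $z_e=R_ei_e$. With state $x=(z,v)$, the RLC model of [1] reads

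$$[\tau]\dot z=-z+E^\top v,\qquad C\dot v=-ER^{-1}z-Gv+b(u)-P\oslash v_\ell. \tag{1}$$

It is defined for $v_\ell>0$. A solution *collapses* if a load voltage reaches zero.

*2) Steady-state model.* The matrix $Y=G+ER^{-1}E^\top$ is positive definite with nonpositive off-diagonal entries, so $Y^{-1}\ge0$. An operating point $x^e=(E^\top v^e,v^e)$ satisfies

$$v^e=v^{\rm oc}-Y^{-1}(P\oslash v^e_\ell),\qquad v^{\rm oc}=Y^{-1}b(u). \tag{2}$$

Since $Y\mathbf 1=G\mathbf 1$, we have $v^e\le v^{\rm oc}\le\|u\|$. We call $(u,v^e)$ a *design* and write $V=v^e_\ell>0$.

### C. OPF

Let $\mathcal O$ collect the limits on setpoints, steady states, and generation. The OPF is

$$\min\ \mathrm{cost}(u,v^e)\quad\text{s.t.}\quad (2),\ \ (u,v^e)\in\mathcal O. \tag{3}$$

### D. Region of Attraction

The ROA of $x^e$ is the set of initial states whose solutions exist for all $t\ge0$ and converge to $x^e$.

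## III. Problem Statement

The operating range is the box $\{x:|x-x^e|\le\bar x\}$, where $\bar x=(\bar z,\bar v)>0$ is given.

**Definition 1** ([1]). A design is *transiently stable with a guaranteed ROA* if its ROA contains the operating range. We call such a design *stable* for short.

Our sufficient condition needs no further hypotheses. To compare it with Definition 1, fix $\kappa\ge2$ and choose units of time and voltage.

**Assumption 1.** For all lines and buses, $1/\kappa\le\tau_e\le\kappa$ and $Y_{kk}\le\kappa C_k$.

**Assumption 2.** The voltage band $[v_-,v_+]$ and the box satisfy

$$v_-\le1\le v_+\le2v_--1/\kappa,\qquad 1/\kappa\le\bar v\le v_--1/\kappa,\qquad \bar z\le\kappa.$$

These assumptions allow underdamped lines, zero shunt conductance, and any placement of sources and loads.

Define $\epsilon=\max_kP_k/C_k$. Let the *growth exponent* $d$ be the least number $d\ge1$ such that

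$$\sum_{j\text{ within }r\text{ hops of }k}C_j\le(1+r)^dC_k\quad\text{for all buses }k\text{ and integers }r\ge1. \tag{4}$$

Every network has $d\le\log_2(\sum_kC_k/\min_kC_k)$. With equal capacitances, $d\le2$ on a path or ring, and $d\le3$ on any subgraph of a square grid.

A design is *in band* if all entries of $u$ and $v^e$ lie in $[v_-,v_+]$. Under Assumption 2 it then satisfies

$$\tfrac12\le v^e\le2,\qquad 0\le v^{\rm oc}-v^e\le v_--1/\kappa. \tag{5}$$

**Definition 2.** A sufficient condition has *conservativeness at most* $\delta$ if, for every stable in-band design $(u,v^e)$, the control $(1+\delta)u$ has an operating point that satisfies the condition.

This is a network version of the relative difference that [1] measures numerically for a single source. The next result shows why an ellipsoid cannot keep it bounded.

**Proposition 1.** *Suppose an ellipsoid $\{x:(x-x^e)^\top Q(x-x^e)\le1\}$ with $Q\succ0$ contains the operating range, and all load voltages are positive on it. Then*

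$$\sum_{k\text{ load}}\bar v_k^2/V_k^2<1. \tag{6}$$

*Proof.* Averaging the quadratic form over the vertices of the box gives $\sum_jQ_{jj}\bar x_j^2\le1$. Lowering only the voltage of load $k$ from $x^e$ by $Q_{kk}^{-1/2}$ gives a point of the ellipsoid. Hence $Q_{kk}>V_k^{-2}$. ∎

Constraints (9) and (12) of [1] produce such an ellipsoid. Under Assumption 2, (6) forces $\|u\|>\sqrt{n_\ell}/\kappa$. Thus, whenever a stable in-band design exists, the conservativeness of [1] is at least $\sqrt{n_\ell}/(2\kappa)-1$.

## IV. Transient Stability Analysis and Control

The approach has three steps: 1) we write (1) as an integral equation and certify stability by an envelope; 2) we show that the passive network responds like an RC network over long times; 3) we use this to turn the trajectories of a stable design into an envelope.

### A. Integral Form

Let

$$A=\begin{bmatrix}-[\tau]^{-1}&[\tau]^{-1}E^\top\\-C^{-1}ER^{-1}&-C^{-1}G\end{bmatrix},\qquad\Phi(t)=e^{At}.$$

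Write the voltage rows of $\Phi$ as $[\,S(t)\ \ H(t)\,]$. Eliminating $z$ gives the Laplace transforms

$$\begin{gathered}\hat H=\mathcal Y(s)^{-1}C,\qquad \hat S=-\mathcal Y(s)^{-1}ER^{-1}[\tau\oslash(1+s\tau)],\\ \mathcal Y(s)=sC+G+ER^{-1}[1+s\tau]^{-1}E^\top.\end{gathered} \tag{7}$$

Apart from the points $-1/\tau_e$, the eigenvalues of $A$ are the points where $\mathcal Y$ is singular. The Hermitian part of $\mathcal Y(s)$ is positive definite for $\operatorname{Re}s\ge0$, so $A$ is Hurwitz.

Put $\Delta x=x-x^e$. The voltage dip $y=v^e-v$ satisfies

$$\begin{gathered}y=-[\,S\ \ H\,]\Delta x(0)+H*\psi(y_\ell),\\ \psi_k(y)=\frac{q_ky_k}{V_k-y_k},\qquad q_k=\frac{P_k}{C_kV_k}.\end{gathered} \tag{8}$$

On $y_k<V_k$, the function $\psi_k$ is increasing, convex, and greater than $-q_k$. Moreover,

$$|\psi(y)|\le\theta\,\psi(w)\quad\text{if }|y|\le\theta w,\ \ 0\le w<V,\ \ 0\le\theta\le1. \tag{9}$$

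The largest linear contribution from the box to the load dips is $m(t)=|\Phi_\ell(t)|\bar x$. Neither $m$ nor $H$ depends on the design.

### B. Envelope Condition

**Definition 3.** An *$\eta$-envelope* for a vector $V>0$ is a piecewise continuous function $w$ on $[0,\infty)$ such that

$$0\le w\le(1-\eta)V,\qquad w\ge\eta V+m+|H_\ell|*\psi(w).$$

We search for an envelope by a finite recursion. Fix $0<\eta\le1/8$, and choose $M\ge2$ with

$$\|\Phi(t)\|\le Me^{-t/M},\quad\|A\|\le M,\quad\epsilon\le M,\quad 1/M\le\bar x\le M. \tag{10}$$

Put $h=\eta^2/(20M^6)$ and $N=\lceil h^{-2}\ln(1/h)\rceil$. Compute

$$w^i=\eta V+m(ih)+h\sum_{j=0}^{i-1}|H_\ell((i-j)h)|\,\psi(w^j),\qquad i=0,\dots,N. \tag{11}$$

Reject $V$ as soon as $w^i\le(1-\eta)V$ fails. Let $\mathcal V_\eta$ be the set of vectors $V>0$ that are not rejected.

**Lemma 1.** *Every design with $V\in\mathcal V_\eta$ is stable, with exponential convergence. If $V$ has a $2\eta$-envelope, then $V\in\mathcal V_\eta$.*

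**Lemma 2.** *The set $\mathcal V_\eta$ is convex, both in the voltages and in their squares. If it contains $V$, it contains every $V'\ge V$. If all $R_e,L_e,C_k,R_{sk},\bar x_j$ lie in $[1/\Pi,\Pi]$ and all $G_k,P_k\le\Pi$, then (10) holds with $M=(n\Pi)^{O(1)}$.*

Both lemmas are proved in Appendix A. Once $e^{Ah}$ is known, membership in $\mathcal V_\eta$ therefore takes $(n\Pi/\eta)^{O(1)}$ arithmetic operations.

### C. Response of the Passive Network

The absolute values in Definition 3 discard signs. To bound this loss, we compare $H$ with the response $H^0(t)=e^{-C^{-1}Yt}$ of the network without inductors. The matrix $-C^{-1}Y$ has nonnegative off-diagonal entries and nonpositive row sums. Hence

$$H^0\ge0,\qquad\|H^0\|\le1,\qquad\int_0^\infty H^0q\,dt=v^{\rm oc}-v^e. \tag{12}$$

By (7), $\hat H-\hat H^0=\mathcal Y^{-1}(sC+Y-\mathcal Y)\hat H^0=-s\hat SE^\top\hat H^0$. Since $S(0)=S(\infty)=0$,

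$$H=H^0+F*H^0,\qquad F=-\dot SE^\top,\qquad\int_0^\infty F\,dt=0. \tag{13}$$

**Lemma 3.** *Under Assumption 1, $\|A\|\le3\kappa$, and there is $T_*=Kd^4$ such that $\|\dot S(t)\|\le Kd^3t^{-7/5}$ for $t\ge T_*$.*

The proof is in Appendix B. The estimate does not involve the slowest mode of the network. It already gives a guarantee in which size enters only through $d$.

**Proposition 2.** *Under Assumption 1 there is $B_0=\exp(Kd^4)$ with the following property. For any design, $\mathcal V_\eta$ contains every $V'\ge V$ that satisfies*

$$V'\ge4B_0\big(\|\bar x\|+\|v^{\rm oc}-v^e\|\big).$$

*Proof.* Use $\|\dot S(t)\|\le3\kappa e^{3\kappa t}$ before $T_*$ and Lemma 3 afterwards. This gives $\int\|\dot S\|\le\exp(Kd^4)$. By (12) and (13),

$$m\le B_0\|\bar x\|,\qquad\int_0^\infty|H|q\,dt\le B_0\|v^{\rm oc}-v^e\|.$$

The nonlinearity associated with $V'$ is at most $q$ at the point $V'/2$. So the constant $V'/2$ is a $\frac14$-envelope for $V'$, and Lemma 1 applies. ∎

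The converse needs finer estimates. Put $m^0=H^0\bar v$ and $\chi_T=T^{-1}\mathbf 1_{[0,T]}$.

**Lemma 4.** *Let Assumptions 1 and 2 hold and let the design be in band. Suppose $\|\dot S_\ell(t)\|\le B(1+t)^{-7/5}$ for all $t\ge0$. Then, for $t\ge1$, $s\ge0$, and $T>0$,*

$$\|H^0(t-s)-H^0(t)\|\le K\min(1,s/\sqrt t), \tag{14}$$

$$m(t)\le m^0_\ell(t)+KBt^{-1/5}, \tag{15}$$

$$\int_0^\infty\|\chi_T*F_\ell\|\le KBT^{-2/5}, \tag{16}$$

$$\int_0^\infty|H_\ell-H^0_\ell|\,q\le KB\epsilon^{1/5}. \tag{17}$$

The proof is in Appendix C.

### D. Converse Condition

The proof of Proposition 2 gives a constant $B$ that is exponential in $d^4$. Stability of the design gives a polynomial one, because it restricts the early linear response.

**Lemma 5.** *Let Assumptions 1 and 2 hold and let the design be stable and in band. There is $K_1$ such that, if $T\ge1$, $0<\xi\le1$, and $\epsilon\le\xi^4/(K_1T^5)$, then*

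$$m(t)\le(1+\xi)V\quad\text{and}\quad\|\Phi_\ell(t)\|\le K\qquad(0\le t\le T).$$

The proof is in Appendix D. We can now construct the envelope.

**Proposition 3.** *Let Assumptions 1 and 2 hold and let the design be stable and in band. There is $K_0$ such that, if $K_0d^{15}\epsilon^{1/10}\le\gamma\le\frac12$, then $(1+2\gamma)V$ has a $\gamma/(64\kappa^2)$-envelope.*

*Proof.* Put $\xi=\gamma/K_0$, so that $\epsilon\le\xi^{10}d^{-150}$. No constant $K$ below depends on $K_0\ge1$, which is chosen last.

*Step 1: the linear response.* Take $T=K_2d^{30}\ge T_*$. For any fixed $K_2$, Lemma 5 applies once $K_0$ is large. It gives $\|\dot S_\ell\|\le\|\Phi_\ell\|\|A\|\le K$ on $[0,T_*]$. Together with Lemma 3, this verifies the hypothesis of Lemma 4 with $B=Kd^6$, independently of $K_2$.

Choose $K_2$ so that the error term in (15) is at most $1/\kappa$ for $t\ge T$. Since $m^0\le v_--1/\kappa$, we obtain $m\le V$ for $t\ge T$. Using also $\bar v\ge1/\kappa$, we conclude that

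$$m(t)\le(1+\xi)V,\qquad\|H_\ell(t)\|\le4\kappa\qquad(t\ge0). \tag{18}$$

*Step 2: averaging one true trajectory.* Start (1) at $\Delta x(0)=(0,-\bar v)$. The solution converges, so $g=\psi(y_\ell)$ is bounded. Define $y^0=m^0+H^0*g$. By (8), (12), (13), and (5),

$$y=y^0+F*y^0,\qquad y^0\ge-1.$$

Put $T_1=d^{15}\xi^{-5/2}$, $\chi=\chi_{T_1}$, and $\langle f\rangle=\chi*\chi*f$. Let $U\in[0,\infty)$ be the supremum of $\langle y^0\rangle$ over all times and buses.

We have $\chi*\chi\ge1/(2T_1)$ on $[T_1/2,3T_1/2]$. Applying this to the nonnegative function $y^0+1$ on $\mathbb R$ gives $-1\le\chi*y^0\le2U+1$. So (16) yields

$$\|\langle y_\ell\rangle-\langle y^0_\ell\rangle\|=\|(\chi*F_\ell)*(\chi*y^0)\|\le K\xi(U+1). \tag{19}$$

We next bound $U$. The function $\phi=\langle y^0\rangle-\langle m^0\rangle$ solves

$$\dot\phi=-C^{-1}Y\phi+\langle g\rangle,\qquad\phi(0)=0.$$

At load buses, $y_\ell<2$ and (19) give $\phi\le U':=2+K\xi(U+1)$. At the other buses there is no forcing. There, $U'-\phi$ solves a linear system with nonnegative off-diagonal entries, nonnegative input, and positive initial value. Hence $\phi\le U'$ at all buses. Since $m^0\le1$, we get $U\le3+K\xi(U+1)$. For large $K_0$ this implies $U\le7$.

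Put $\bar y=\langle y_\ell\rangle<V$. Jensen's inequality gives $\langle g\rangle\ge\psi(\bar y)$. Since $H^0\ge0$, (19) now gives

$$\bar y\ge\langle m^0_\ell\rangle+H^0_\ell*\psi(\bar y)-K\xi. \tag{20}$$

*Step 3: creating a margin.* Let $\alpha=1/(4\kappa)$. By (5) and (12),

$$\alpha V-H^0_\ell*\psi(\alpha V)\ge\alpha V-\frac{\alpha}{1-\alpha}\Big(V-\frac1\kappa\Big)\ge\frac1{8\kappa^2}.$$

Put $w_1=(1-\gamma)\bar y+\gamma\alpha V$, so that $w_1\le(1-\gamma/2)V$. For large $K_0$, convexity of $\psi$ and (20) give

$$w_1\ge(1-\gamma)\langle m^0_\ell\rangle+H^0_\ell*\psi(w_1)+\frac{\gamma}{16\kappa^2}. \tag{21}$$

The function $w_1$ is continuous and starts positive. At a first zero of any entry, the right side of (21) would be positive. Hence $w_1>0$.

*Step 4: restoring the inductors.* Put $T_0=d^{30}\xi^{-7}$. Let $w=(1-\gamma/2)V$ on $[0,T_0)$ and $w=w_1$ afterwards. Then $0\le\psi(w)\le2q/\gamma\le4\epsilon/\gamma$. Our choices give

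$$\frac{\epsilon T_0}{\gamma}\le\xi,\qquad\frac{B\epsilon^{1/5}}{\gamma}\le K\xi,\qquad BT_0^{-1/5}\le K\xi,\qquad\frac{T_1}{\sqrt{T_0}}=\xi.$$

For $t<T_0$, (18) gives

$$(1-\gamma)m+|H_\ell|*\psi(w)\le(1-\gamma)V+K\xi.$$

For $t\ge T_0$, (14) and (15) give $m\le\langle m^0_\ell\rangle+K\xi$. By (17), and because $w=w_1$ after $T_0$,

$$|H_\ell|*\psi(w)\le H^0_\ell*\psi(w_1)+\frac{4\epsilon T_0}{\gamma}+\frac{KB\epsilon^{1/5}}{\gamma}\le H^0_\ell*\psi(w_1)+K\xi.$$

Use (21) for $t\ge T_0$, and take $K_0$ large. In both time ranges we obtain

$$w\ge\frac{\gamma}{64\kappa^2}V+(1-\gamma)m+|H_\ell|*\psi(w).$$

Multiply by $\lambda=1+2\gamma$, noting that $\lambda(1-\gamma)\ge1$. The nonlinearity associated with $\lambda V$ equals $\psi(w)/\lambda$ at $\lambda w$. Thus $\lambda w$ is the required envelope. ∎

### E. Control Synthesis

We add the envelope condition to (3):

$$\textbf{Control Synthesis:}\quad\min\ \mathrm{cost}(u,v^e)\quad\text{s.t.}\quad(2),\ \ (u,v^e)\in\mathcal O,\ \ v^e_\ell\in\mathcal V_\eta. \tag{22}$$

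**Algorithm 1.** *Input:* the circuit, the loads, $\bar x$, $\mathcal O$, and a tolerance $0<\eta\le1/8$. *Output:* a design.

1. Find $M$ satisfying (10).
2. Tabulate $m(ih)$ and $|H_\ell(ih)|$ for $i\le N$. Through (11), these define $\mathcal V_\eta$.
3. Solve (22).

**Theorem 1.**

*a) For every microgrid (1) and every operating range, any feasible design obtained from Algorithm 1 is transiently stable with a guaranteed ROA.*

*b) Let Assumptions 1 and 2 hold. There is a constant $K$, depending only on $\kappa$, with the following property. Put*

$$\delta=K\big(\eta+d^{15}\epsilon^{1/10}\big)$$

*if this number is at most $1$, and $\delta=\exp(Kd^4)$ otherwise. Let $(u,v^e)$ be any in-band design that is transiently stable with a guaranteed ROA. Then the control $(1+\delta)u$ has an operating point with voltages $v'$ such that*

$$v'_\ell\in\mathcal V_\eta,\qquad(1+\delta)v^e\le v'\le(1+4\kappa\delta)v^e.$$

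*In particular, the envelope condition has conservativeness at most $\delta$.*

*Proof.* Part a) is Lemma 1.

For b), put $\lambda=1+\delta$. In the first case, take $K\ge\max(2K_0,256\kappa^2)$ and $\gamma=\delta/2$. Proposition 3 gives a $2\eta$-envelope for $\lambda V$, so $\lambda V\in\mathcal V_\eta$. In the second case, $\lambda V\in\mathcal V_\eta$ follows from Proposition 2 and (5) for large $K$.

The operating points for $\lambda u$ are the fixed points of the increasing map

$$\mathcal T(v)=\lambda v^{\rm oc}-Y^{-1}(P\oslash v_\ell).$$

For a scalar $\beta>0$,

$$\mathcal T(\beta v^e)=\lambda v^e+(\lambda-1/\beta)(v^{\rm oc}-v^e).$$

Hence $\mathcal T(\lambda v^e)\ge\lambda v^e$. For $\beta=1+4\kappa\delta$ we have $\lambda-1/\beta\le(1+4\kappa)\delta$. Also, (5) gives $v^{\rm oc}-v^e\le(1-\frac1{2\kappa})v^e$. Hence $\mathcal T(\beta v^e)\le\beta v^e$.

So $\mathcal T$ maps the box $[\lambda v^e,\beta v^e]$ into itself, and Brouwer's theorem gives a fixed point $v'$. Lemma 2 gives $v'_\ell\in\mathcal V_\eta$. ∎

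### F. Discussions

*1) Form of the constraint.* By Lemma 2, any accepted vector $\underline V$ yields a valid linear constraint $v^e_\ell\ge\underline V$, as in [1]. The full constraint is convex in the squared voltages used by conic OPF relaxations. We make no complexity claim for the OPF itself. The design in Theorem 1b is feasible for (22) when $\mathcal O$ leaves room for the stated increase.

*2) Small circuits.* We do not claim that $\mathcal V_\eta$ contains every point certified by [1]. Running both algorithms and keeping the cheaper design retains both guarantees.

*3) Constants.* The exponents, the constants, and the step size $h$ come from worst-case estimates and are not optimized. Theorem 1b establishes how the conservativeness scales. It is not a useful numerical estimate for a small test system.

## V. Case Studies

Both studies are analytical.

### A. Feasibility Under Fixed Limits

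Take the per-unit limits of the 14-bus study in [1]. The band is $[0.9,1.1]$, the voltage half-width is $0.18$, and the current half-width is $0.15$. Since $38(0.18/1.1)^2>1$, Proposition 1 shows that the algorithm of [1] is infeasible with 38 or more loads. This holds for every topology and every choice of capacitors.

Now take any network with a common line time constant $\tau$, with $R_e\le1/2$, and with $C_k\ge4\tau Y_{kk}$. In the linear system $\dot x=Ax$, put $\tilde v=v-2\tau C^{-1}ER^{-1}z$. Then

$$\dot v=\frac{\tilde v-v}{2\tau}-C^{-1}Gv,\qquad\dot{\tilde v}=\frac{v-\tilde v}{2\tau}-C^{-1}(2Y-G)v.$$

This system has nonnegative off-diagonal entries and nonpositive row sums. So it preserves nonnegativity and does not increase the maximum norm.

Bus $k$ has degree at most $Y_{kk}/2$, which gives $m\le0.18+0.15/4=0.2175$. Also $H\ge0$, so $\int|H|q=v^{\rm oc}-v^e\le0.2$ for an in-band design. Since $V\ge0.9$, the constant $V/2$ is a $0.02$-envelope. With $\eta=0.01$, every in-band design is therefore certified, at every network size.

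### B. Conservativeness on a Long Feeder

Take a path with a source at its first bus, no shunts, and $R_e=C_k=R_{s1}=1$. The common time constant $\tau$ is any fixed positive number, so the lines may be underdamped. Each remaining bus draws $P_0/n_b^2$, where $P_0$ is fixed. Fix the band $[0.9,1.1]$ and box half-widths satisfying Assumption 2.

The last row of $Y^{-1}$ is $(1,2,\dots,n_b)$. In band, the static voltage drop at the far end therefore lies between $P_0/4$ and $2P_0$, so the loading does not vanish as the feeder grows. If $P_0$ and $\|\bar x\|$ are below constants depending only on $\tau$, then (2) has an in-band solution for $u=1$ at every $n_b$. Proposition 2 shows that this design is stable.

Here $d\le2$ and $\epsilon=P_0/n_b^2$. With $\eta=1/n_b$ and $n_b\ge8$, Theorem 1 bounds the conservativeness by $O(n_b^{-1/5})$. The conservativeness of [1] on the same feeders is $\Omega(n_b^{1/2})$.

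## VI. Conclusion

This paper gives a convex voltage condition that guarantees a prescribed ROA in a DC microgrid of any topology. Under Assumptions 1 and 2, its conservativeness is bounded in terms of $\kappa$ and the growth exponent, and it tends to zero with $\eta+d^{15}\epsilon^{1/10}$. In that regime the condition is asymptotically necessary as well as sufficient. The sharp rate remains open, as does near-exact synthesis when individual loads are large.

## Appendix A: Justification of Lemmas 1 and 2

*Discretization error.* Both hypotheses of Lemma 1 imply $V\ge m(0)\ge1/M$. Hence $\|\psi(w)\|\le M^2/\eta$ whenever $0\le w\le(1-\eta)V$. Put

$$\omega=hM^5/\eta=\eta/(20M),$$

so that $\omega\le\eta V/20$. By (10), $m$ is $M^3$-Lipschitz and $\int\|\dot H\|\le M^3$.

Let $\tilde w=w^j$ on $[jh,(j+1)h)$, and suppose no rejection occurs before index $i$. Let $t\in[ih,(i+1)h)$ and $s\in[jh,(j+1)h)$ with $j<i$. Then $t-s$ is within $h$ of $(i-j)h$. Summing the variation of $H$ over these windows gives

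$$\Big\|\eta V+m(t)+\int_0^{ih}|H_\ell(t-s)|\psi(\tilde w(s))\,ds-w^i\Big\|\le hM^3+\frac{2hM^5}{\eta}\le3\omega. \tag{23}$$

*An envelope implies acceptance.* Let $w$ be a $2\eta$-envelope. If $\tilde w\le w$ on $[0,ih)$, then (23) and monotonicity of $\psi$ give $w^i\le w(t)$ on the next interval. By induction, $V$ is never rejected.

*Acceptance implies stability.* Extending the integral in (23) to $t$ adds at most $\omega$. Next, $(e^{ht}-1)e^{-t/M}\le hte^{-t/(2M)}$. So multiplying $m$ and the kernel by $e^{ht}$ adds at most $hM^3+4hM^5/\eta\le5\omega$. On $[0,Nh]$ we therefore have $\tilde w\ge\bar w$, where

$$\bar w(t)=\frac\eta2V+e^{ht}m(t)+\int_0^te^{h(t-s)}|H_\ell(t-s)|\psi(\tilde w(s))\,ds.$$

Let $|\Delta x(0)|\le\theta\bar x$ with $0<\theta\le1$. As long as $|y_\ell|\le\theta e^{-ht}\bar w$, (8) and (9) give the stronger bound

$$|y_\ell|\le\theta e^{-ht}(\bar w-\eta V/2).$$

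Since $\bar w$ is continuous, this bound persists on $[0,Nh]$, and there is no collapse. Variation of constants for the full state gives

$$\|\Delta x(t)\|\le3\theta M^4e^{-ht}/\eta.$$

At $t=Nh$ we have $e^{-ht}\le h$, so $|\Delta x(Nh)|\le\theta\bar x/2$. Iterating proves exponential convergence, and completes Lemma 1.

*Convexity.* Divide (11) entrywise by $V$, and expand $\psi_k(w)=q_k\sum_{r\ge1}(w_k/V_k)^r$. By induction, each $w^i_k/V_k$ is a sum, possibly infinite, of terms $c\prod_jV_j^{-a_j}$ with $c,a_j\ge0$. Each term is nonincreasing and log-convex, both in the voltages and in their squares. The conditions $w^i_k/V_k\le1-\eta$ therefore define a set with the stated properties.

*Size of $M$.* Cauchy–Schwarz along paths to a source gives $\lambda_{\min}(Y)\ge1/(\Pi n^2)$. For imaginary $s$, the Hermitian part of $\mathcal Y(s)$ is at least $Y/(1+|s|^2\|\tau\|^2)$. Use elimination of $z$ for $|s|\le2\|A\|$, and a Neumann series beyond. This bounds $\|(sI-A)^{-1}\|$ on the imaginary axis by some $\Lambda=(n\Pi)^{O(1)}$.

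The resolvent is then bounded by $2\Lambda$ on $|\operatorname{Re}s|\le1/(2\Lambda)$. Cauchy's formula on the boundary of $\{\operatorname{Re}s\le-1/(2\Lambda),\ |s|\le2\|A\|\}$ gives $\|\Phi(t)\|\le(n\Pi)^{O(1)}e^{-t/(2\Lambda)}$. The other bounds in (10) are immediate. ∎

## Appendix B: Justification of Lemma 3

The absolute row sums of $A$ are $3/\tau_e$ and $Y_{kk}/C_k$, so $\|A\|\le3\kappa$.

Fix a bus $k$. Scale $C$, $G$, and $R^{-1}$ by a common factor so that $C_k=1$. This preserves $A$, $d$, and Assumption 1. For bus vectors $a$ and line vectors $f$, put

$$\|a\|_p^p=\sum_jC_j|a_j|^p,\qquad\|f\|_p^p=\sum_e|f_e|^p/R_e.$$

Then $|a_k|\le\|a\|_p$. We first estimate solutions of $\mathcal Y(s)a=ER^{-1}f$.

*Low frequencies.* Let $p>2$ and $\vartheta=1/(8\kappa p)$. We claim that

$$\|a\|_p\le Kp^{3/2}|s|^{-1/2}\|f\|_p\quad\text{if }0<|s|\le\vartheta,\ \ |\arg s|\le\tfrac\pi2+\vartheta. \tag{24}$$

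The map $\Psi(c)=|c|^{p-2}c$ on $\mathbb C=\mathbb R^2$ has a symmetric Jacobian with eigenvalues $|c|^{p-2}$ and $(p-1)|c|^{p-2}$. Put $D_e=(E^\top a)_e$ and $D'_e=(E^\top\Psi(a))_e$. Let $\mu_e$ be the mean of $|c|^{p-2}$ on the segment joining the values of $a$ at the two ends of line $e$. Integrating the Jacobian gives

$$\operatorname{Re}(D_e\overline{D'_e})\ge\mu_e|D_e|^2,\qquad|D'_e|\le p\mu_e|D_e|.$$

Pairing the equation with $\Psi(a)$ gives

$$s\|a\|_p^p+\sum_jG_j|a_j|^p+\sum_e\frac{D_e\overline{D'_e}}{R_e(1+s\tau_e)}=\sum_e\frac{f_e\overline{D'_e}}{R_e}.$$

By conjugation, assume $\operatorname{Im}s\ge0$. With $\zeta=e^{-\mathrm i/(4p)}$, we have

$$\operatorname{Re}(\zeta s)\ge\frac{|s|}{16p},\qquad\Big|\frac{\zeta}{1+s\tau_e}-1\Big|\le\frac1{2p}.$$

Multiply the paired equation by $\zeta$ and take real parts:

$$\frac{|s|}{16p}\|a\|_p^p+\frac12\sum_e\frac{\mu_e|D_e|^2}{R_e}\le p\sum_e\frac{\mu_e|f_e||D_e|}{R_e}\le\frac12\sum_e\frac{\mu_e(|D_e|^2+p^2|f_e|^2)}{R_e}.$$

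Assumption 1 gives $\sum_e\mu_e^{p/(p-2)}/R_e\le\kappa\|a\|_p^p$. By Hölder's inequality, $\sum_e\mu_e|f_e|^2/R_e\le\kappa\|a\|_p^{p-2}\|f\|_p^2$. This proves (24).

*Other frequencies.* Let $\operatorname{Re}s\ge-1/(4\kappa)$ and $\operatorname{Im}s\ne0$. Put $\Sigma=\sum_e|D_e|^2/(R_e|1+s\tau_e|^2)$. Then

$$\operatorname{Re}(a^*\mathcal Ya)\ge\frac\Sigma2-\frac{\|a\|_2^2}{4\kappa},\qquad\frac{\operatorname{Im}(a^*\mathcal Ya)}{\operatorname{Im}s}\ge\|a\|_2^2-\kappa\Sigma.$$

Add $2\kappa$ times the first inequality to the second, and use $|a^*ER^{-1}f|\le\sqrt{2\kappa}\,\|a\|_2\|f\|_2$. This gives

$$\|a\|_2\le K\big(1+1/|\operatorname{Im}s|\big)\|f\|_2. \tag{25}$$

Taking $f=0$ shows that every nonreal eigenvalue of $A$ has real part below $-1/(4\kappa)$.

*Localization.* Let $t\ge T_*$, $\|f\|\le1$, and $r=\lceil12\kappa t\rceil$. Call a line *far* if it has no endpoint within $r$ hops of $k$. In the series $\dot\Phi=\sum_jt^jA^{j+1}/j!$, far lines do not affect bus $k$ for $j\le r$. Their contribution to $(\dot S(t)f)_k$ is therefore at most

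$$3\kappa\sum_{j>r}\frac{(3\kappa t)^j}{j!}\le3\kappa\,e^{-r+3e\kappa t}\le3\kappa e^{-t}.$$

So we may assume that $f$ vanishes on far lines. Put $p=2+\ln(\kappa(1+r)^d)$, so that $p\le Kd\ln t$. By (4) and Assumption 1, $\|f\|_p\le e$ and $\|f\|_2\le e^{p/2}$. Since $d\le t^{1/4}$, we have $1/t\le\vartheta$ when the constant in $T_*$ is large.

*Contour integral.* Put $\sigma=\vartheta\sin\vartheta$. Form a closed contour from these pieces:

- the arc $|s|=1/t$ with $|\arg s|\le\pi/2+\vartheta$;
- the rays $\arg s=\pm(\pi/2+\vartheta)$ with $1/t\le|s|\le\vartheta$;
- the vertical segments on $\operatorname{Re}s=-\sigma$ from the ends of the rays out to $|s|=6\kappa$;
- the part of $|s|=6\kappa$ with $\operatorname{Re}s\le-\sigma$.

The contour encloses the spectrum of $A$. Hence

$$\dot S(t)=\frac1{2\pi\mathrm i}\oint e^{st}s\hat S(s)\,ds.$$

Using (7), apply (24) on the first two pieces and (25) on the third. On the last piece use $\|(sI-A)^{-1}\|\le1/(3\kappa)$. We obtain

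$$|(\dot S(t)f)_k|\le Kp^{3/2}(t\sin\vartheta)^{-3/2}+Kp\,e^{p/2-\sigma t}.$$

The first term is at most $Kp^3t^{-3/2}\le Kd^3t^{-7/5}$. In the second, $p\le Kt^{1/4}\ln t$ and $\sigma t\ge t^{1/2}/(K\ln^2t)$. So it is at most $t^{-2}$ when the constant in $T_*$ is large. ∎

## Appendix C: Justification of Lemma 4

We use the standard uniformization formula. The matrix $W=I-C^{-1}Y/\kappa$ is nonnegative with $\|W\|\le1$, and

$$H^0(t)=\sum_{j\ge0}\pi_j(t)W^j,\qquad\pi_j(t)=e^{-\kappa t}(\kappa t)^j/j!.$$

The Poisson variance gives $\|\dot H^0(t)\|\le t^{-1}\sum_j|j-\kappa t|\pi_j(t)\le\sqrt{\kappa/t}$. Integrating, and using $\|H^0\|\le1$, proves (14).

Each $\pi_j$, extended by zero, is unimodal with maximum at most $(j+1)^{-1/2}$. Hence

$$\int_0^\infty|H^0(t-s)-H^0(t)|\,q\,dt\le2s\sum_{j\ge0}(j+1)^{-1/2}W^jq.$$

Here $W^jq\le2\epsilon$ and $\sum_jW^jq=\kappa(v^{\rm oc}-v^e)\le\kappa$. Splitting the sum at $j+1=1/\epsilon$ bounds it by $K\sqrt\epsilon$. The integral is also at most $2$ by (12) and (5). Therefore

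$$\int_0^\infty|H^0(t-s)-H^0(t)|\,q\,dt\le K\min(1,s\sqrt\epsilon). \tag{26}$$

Since $\int F=0$, any bounded $f$ satisfies

$$(F*f)(t)=\int_0^\infty F(s)\big(f(t-s)-f(t)\big)\,ds.$$

The hypothesis on $\dot S_\ell$ gives, for every $T>0$,

$$\int_0^\infty\|F_\ell(s)\|\min(1,s/T)\,ds\le KBT^{-2/5}.$$

We apply these two facts three times.

- With $f=H^0$ and $T=\sqrt t$, (14) gives $\|H_\ell(t)-H^0_\ell(t)\|\le KBt^{-1/5}$. Also $\|S_\ell(t)\|\le\int_t^\infty\|\dot S_\ell\|\le KBt^{-2/5}$. This proves (15).
- With $f=\chi_T$, the identity $\int|\chi_T(t-s)-\chi_T(t)|\,dt=2\min(1,s/T)$ proves (16).
- With $f=H^0$ and $T=\epsilon^{-1/2}$, taking entrywise absolute values and using (26) proves (17). ∎

## Appendix D: Justification of Lemma 5

We first note that $m\le2V$ on an interval $[0,t_1]$ implies

$$\|\Phi_\ell\|\le K\quad\text{on }[0,t_1+1]. \tag{27}$$

Indeed, $\|H_\ell\|\le\kappa\|m\|\le4\kappa$ on $[0,t_1]$. By (7), $S=-H*(C^{-1}ER^{-1}e^{-t[\tau]^{-1}})$, so $\|S_\ell\|\le4\kappa^3$ there. Finally, $\Phi_\ell(t_1+s)=\Phi_\ell(t_1)\Phi(s)$.

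Put $c=\xi/(2T)$, so that $e^{cT}\le1+\xi$. It suffices to prove $m(t)<e^{ct}V$ on $[0,T]$. This holds at $t=0$. Suppose it first fails at time $t_1$ and load $k$. We construct a collapsing solution.

*Initial state.* Choose $\Delta x(0)$ to be $e^{-ct_1}$ times a vertex of $[-\bar x,\bar x]$, with signs such that $f=-\Phi_\ell\Delta x(0)$ has $f_k(t_1)=V_k$. Then

$$|f(t)|\le e^{-c(t_1-t)}V\qquad(0\le t\le t_1).$$

It follows that $\dot f_k(t_1)\ge c/2$. By (27), $\|f\|$ and $\|\ddot f\|$ are at most $K$ on $[0,t_1+1]$.

Put $\rho=c/K_3$, $t_0=\max(0,t_1-\rho)$, and $t_2=t_1+\rho$. We choose $K_3$ large first, and then $K_1$.

*Before $t_0$.* If $t_0>0$, then $V-|f|\ge c\rho/4$ on $[0,t_0]$. As long as $\|y_\ell-f\|\le c\rho/8$ in this interval, we have $\|\psi(y_\ell)\|\le8\epsilon/(c\rho)$. These values contribute at most $KT\epsilon/(c\rho)$ to $H_\ell*\psi(y_\ell)$ at any time up to $t_2$.

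This contribution is less than $c\rho/8$ for large $K_1$, because $c^2\rho^2/T=\xi^4/(16K_3^2T^5)$. By continuity, the bounds hold on all of $[0,t_0]$.

*After $t_0$.* The solution does not collapse, so

$$J=\int_{t_0}^{t_2}\big(\psi(y_\ell)+q\big)\,dt$$

is finite and nonnegative. For $0\le t\le1$ we have $|\Phi(t)-I-tA|\le t^2e^{|A|}$. The voltage block of $I+tA$ is diagonal. So for $0\le t\le2\rho$, the load-to-load block of $H(t)$ is entrywise at least $I/2-4\rho^2\Xi$, where $\Xi\ge0$ is a fixed matrix with $\|\Xi\|\le e^{3\kappa}$. Equation (8) now gives

$$y_\ell(t_2)\ge f(t_2)-c\rho/8-K\epsilon\rho+J/2-4\rho^2\Xi J. \tag{28}$$

Take the row of (28) in which $J$ is largest. Since $y_\ell(t_2)<2$, it gives $\|J\|\le K$ once $\rho$ is small. Row $k$ then gives

$$y_k(t_2)\ge V_k+c\rho/2-c\rho/8-K\epsilon\rho-K\rho^2>V_k$$

for large $K_3$ and $K_1$. The voltage of load $k$ would be negative at $t_2$, which contradicts stability. ∎
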